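# Worst-Case Overfitting in Adversarially Robust Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor the objective of adversarially robust kernel smoothing (ARKS) can underestimate the true risk when nothing is assumed about the model. We answer this, with sharp constants, for the Gaussian kernel and $N$ uniform samples on the $d$-dimensional torus. At bandwidths of order $(\ln N/N)^{2/d}$ the factor has a deterministic limit, which reaches one at a finite critical bandwidth exactly when $d\ge4$. At larger bandwidths its logarithm is governed by the ground state of a random Schrödinger operator. In the plane, one formula combines the random matching constant $1/4\pi$ with the sharp Ladyzhenskaya constant, and has a kink at bandwidth $N^{-1/2}$.

## 1 Introduction

A training objective certifies a model only if training cannot push it far below the true risk. The empirical risk fails this test for rich models, whose loss can vanish on the sample and be large elsewhere. Zhu, Kouridi, Nemmour and Schölkopf (2022) proposed ARKS, which averages the *$k$-transform* of the loss instead. For the Gaussian kernel $k(u,x)=e^{-|u-x|^2/\sigma}$, its objective is

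$$\frac1N\sum_{i=1}^N K_\sigma l(\xi_i),\qquad K_\sigma l(x):=\sup_u l(u)k(u,x).\tag{1}$$

Unlike the Moreau envelope of Wasserstein distributionally robust optimization (DRO), $K_\sigma l$ is homogeneous in $l$. It is also positive everywhere unless $l\equiv0$. ARKS therefore has a finite, scale-free *overfitting gap*

$$\Lambda_N(\sigma):=\ln\sup_{l\ge0}\frac{\mathbb E_{P_0}\,l}{\frac1N\sum_i K_\sigma l(\xi_i)}.\tag{2}$$

The number $e^{\Lambda_N}$ is the smallest factor that turns (1) into a bound on the true risk of every model. To our knowledge, it has not been studied.

**Contribution.**

1. We prove a deterministic two-sided comparison between gaps of the form (2) and the top eigenvalue of a Schrödinger operator (Proposition 4.2).
2. We determine the bandwidths for which $\Lambda_N\to0$. For $d\ge4$ there is a sharp threshold, and we compute its high-dimensional limit (Proposition 5.1).
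3. Above the threshold scale we find $\Lambda_N$ to first order in every dimension $d\ge2$, except at one crossover scale for $d=3$ (Proposition 5.2).

**Notation.** A *loss* is a bounded nonnegative Borel function. The samples $\xi_i$ are independent with law $P_0$, uniform on $\mathbb R^d/\mathbb Z^d$, where $d\ge2$. Their empirical distribution is $\hat P_N$, and $|u-x|$ is the geodesic distance. We write $\|\cdot\|$ for the $L^2$ norm and $B_R$ for the centered ball of radius $R$. Densities are identified with measures.

## 2 Certificates and Random Matching

The uniform certificate of Zhu et al. bounds $\mathbb E\ln l$ and contains a Rademacher complexity. The exact Wasserstein DRO guarantees of Le and Malick (2024) require a finite entropy integral. Neither controls (2).

A bound without a complexity term follows from bottleneck matching: $\Lambda_N\le W_\infty^2(\hat P_N,P_0)/\sigma$. Here $W_\infty^2$ has order $(\ln N)^{3/2}/N$ for $d=2$ (Leighton and Shor, 1989) and $(\ln N/N)^{2/d}$ for $d\ge3$ (Shor and Yukich, 1991). This bound has the wrong order in each case of Proposition 5.2, and it misses the threshold in Proposition 5.1.

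We use three facts about quadratic matching. In the first two, $W_2$ compares the uniform law on $[0,1]^d$ with the empirical distribution of $n$ samples.

- **(M1)** For $d=2$, $\mathbb EW_2^2\sim\ln n/(4\pi n)$ (Ambrosio, Stra and Trevisan, 2019). We need only the order.
- **(M2)** For $d\ge3$, $n^{2/d}\,\mathbb EW_2^2\to c_d\in(0,\infty)$ (Goldman and Trevisan, 2021).
- **(M3)** Let $Wb_Q^2$ be the quadratic transport cost in a cube $Q$ whose boundary can supply and absorb mass. For $d\ge3$ and a unit Poisson process $\Pi$, $\mathbb E\,Wb_Q^2(dx,\Pi)/|Q|\to c_d$ as $|Q|\to\infty$ (Goldman, Huesmann and Trevisan, 2024; for this normalization see Huesmann and Wachtel, 2026, Proposition 4.1).

Fact (M3) comes from preprints. It enters only the lower bound in Proposition 5.2(c).

## 3 Random Schrödinger Operators

For a bounded function $W$ on a torus, the top eigenvalue of $s\Delta+W$ is

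$$\lambda(s,W):=\sup_{\|\psi\|=1}\int W\psi^2-s\|\nabla\psi\|^2 .$$

For $d=2,3$, let $\kappa_d$ be the best constant in the Gagliardo–Nirenberg inequality on $\mathbb R^d$,

$$\|\phi\|_4^4\le\kappa_d\|\nabla\phi\|^d\|\phi\|^{4-d}.$$

In the plane this is Ladyzhenskaya's inequality, and $\kappa_2\approx0.171>1/2\pi$ (Weinstein, 1983).

These constants govern the renormalized top eigenvalue for white noise on large boxes (Chouk and van Zuijlen, 2021; Hsu and Labbé, 2021). Gaudreau Lamarre (2020) treats mollified noise in a range where renormalization is negligible. In our planar problem it contributes at leading order.

Closest to Proposition 5.1 is the work of Merkl and Wüthrich (2002). They found a variational formula, and a phase transition for $d\ge4$, for the ground state in a weak Poisson potential. Our result is a nonlinear counterpart of theirs, with a different variational problem. We follow the strategy, standard in this literature, of localizing to boxes and applying large deviations in each box.

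## 4 A Spectral View of the $k$-Transform

All proofs are deferred to the appendix.

### 4.1 The gap as a transport problem

**Definition 1.** For finite measures $\nu,\mu$, let $e^{D_s(\nu\|\mu)}$ be the least $C$ such that $\int l\,d\nu\le C\int K_sl\,d\mu$ for all losses $l$.

Thus $\Lambda_N(\sigma)=D_\sigma(P_0\|\hat P_N)$. Since $(a+b)^2/(s+t)\le a^2/s+b^2/t$, we have

$$K_tK_sl\le K_{s+t}l,\qquad D_{s+t}(\nu\|\mu)\le D_s(\nu\|\rho)+D_t(\rho\|\mu).\tag{3}$$

**Proposition 4.1 (Duality).** *With the minimum over measurable $w_i\ge0$ satisfying $\sum_iw_i=1$,*

$$e^{\Lambda_N}=\min_w\max_i\,N\int\frac{w_i(u)}{k(u,\xi_i)}\,dP_0(u).$$

So $e^{\Lambda_N}$ is the oversupply needed to deliver $P_0$ from the sample when only a fraction $k$ of each shipment arrives. Transport with such losses, and its duality theory, is studied by Kováčová, Menz and Patel (2025).

### 4.2 The gap as an eigenvalue

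The function $\psi_t=\sqrt{K_tl}$ satisfies $\partial_t\psi_t^2\ge|\nabla\psi_t|^2$. Smoothing therefore charges a loss the Dirichlet energy of its square root. A shortage $W$ of training data acts against this charge as a potential.

**Proposition 4.2 (Spectral comparison).** *There are $c,\eta_0>0$, depending only on $d$, with the following property. On a torus of any side length, let $s>0$ and $\|W\|_\infty\le\eta\le\eta_0$. Then*

$$D_s(1\|1-W)\le\frac{\lambda((1-\eta)s,W)_+}{1-\eta}.$$

*If $\lambda':=\lambda(s/(1-\sqrt\eta),W)\ge0$, then also*

$$D_s(1\|1-W)\ge(1-2\eta)\lambda'-e^{-c/\sqrt\eta}.$$

## 5 Certifying All Losses at Once

Let $\sigma=\sigma_N$ and put $\beta_N:=N\sigma^{d/2}/\ln N$.

### 5.1 The critical bandwidth

For $\rho\ge0$ on $\mathbb R^d$, let $\operatorname{Ent}(\rho)=\int(\rho\ln\rho-\rho+1)$. Define

$$e^{-\Phi_d(\beta)}:=\inf\left\{\frac{\int\rho\,K_1l}{\int l}\;:\;\beta\operatorname{Ent}(\rho)\le1\right\},\tag{4}$$

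where $l$ ranges over compactly supported losses with $\int l>0$.

**Proposition 5.1 (Threshold).** *If $\beta_N\to\beta\in(0,\infty)$, then $\Lambda_N\to\Phi_d(\beta)$ in probability. The function $\Phi_d$ is finite, nonnegative, continuous and nonincreasing, and $\Phi_d(0+)=\infty$. Moreover:*

*(a) If $d=2,3$, then $\Phi_d(\beta)>0$ for every $\beta$.*

*(b) If $d\ge4$, then $\Phi_d(\beta)=0$ exactly when $\beta\ge\beta_d^*$, where $0<\beta_d^*\le2/|B_{\sqrt{d-3}}|$.*

*(c) As $d\to\infty$,*

$$(\beta_d^*)^{2/d}\to\frac1{2\pi e\gamma_*}\approx0.0238,\qquad\gamma_*:=\min_{0<y<1}\frac{\ln(1/y)}{(1-y)^2}.$$

Since $\Lambda_N$ is nonincreasing in $\sigma$, this settles when ARKS is asymptotically unable to overfit. For $d=2,3$ the condition is $\beta_N\to\infty$. For $d\ge4$ it is $\liminf\beta_N\ge\beta_d^*$.

### 5.2 The exact gap at larger bandwidths

**Proposition 5.2 (Sharp asymptotics).** *Let $\beta_N\to\infty$ and $\sigma\le1$.*

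*(a) If $d=2$, then*

$$N\sigma\Lambda_N=\frac{\ln N}{4\pi}+\Big(\kappa_2-\frac1{2\pi}\Big)\ln_+\frac1{\sigma\sqrt N}+o_P(\ln N).$$

*(b) If $d=3$ and $\sigma\ll N^{-2/3}\ln N$, then*

$$\Lambda_N=\Big(\frac{27}{64}\kappa_3^2+o_P(1)\Big)\frac{(\ln N)^2}{N^2\sigma^3}.$$

*(c) If $d=3$ and $\sigma\gg N^{-2/3}\ln N$, or if $d\ge4$, then $N^{2/d}\sigma\Lambda_N\to c_d$ in probability.*

In (c), and in (a) for $\sigma\ge N^{-1/2}$, the gap is the quadratic matching cost divided by $\sigma$. The terms containing $\kappa_d$ come from a single patch where the sample is unusually thin.

**Remark (Adversarial perturbations).** For $0<t<\sigma$, (3) gives, for every loss and every radius $\varrho$,

$$\mathbb E_{P_0}\sup_{|u-\xi|\le\varrho}l(u)\le e^{\varrho^2/t+\Lambda_N(\sigma-t)}\,\frac1N\sum_iK_\sigma l(\xi_i).$$

**Remark (Other distributions).** Suppose the data are $F(\xi_i)$, where $F$ is an $\alpha$-Lipschitz map into a metric space. Since $(K_\sigma l)\circ F\ge K_{\sigma/\alpha^2}(l\circ F)$, their gap is at most $\Lambda_N(\sigma/\alpha^2)$, whatever the ambient dimension. If $F$ is a bijection with an $\alpha$-Lipschitz inverse, the gap is also at least $\Lambda_N(\alpha^2\sigma)$.

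## 6 Discussion

Above the critical bandwidth, the ARKS objective bounds the true risk of any model up to a factor tending to one. Below it, some loss violates every such bound.

The sharp constants here are specific to the uniform law and the Gaussian kernel. We have not determined the constant for $d=3$ and $\sigma\asymp N^{-2/3}\ln N$, where we expect the terms in Proposition 5.2(b) and (c) to add. The exact value of $\beta_d^*$, and the rate of convergence at a fixed $\beta\ge\beta_d^*$, also remain open.

# Appendix

**Notation and background.** "W.h.p." means with probability tending to one. Constants $C,c$ may depend on $d$ and on parameters held fixed. Dyadic cubes arise by repeatedly halving the torus, and $E_b$ averages over those of side $b$.

The quantity $D_s$ is unchanged if both measures are multiplied by the same constant. It is also unchanged if lengths are multiplied by $L$ and the bandwidth by $L^2$.

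Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus, for increasing events that depend on disjoint families of cells, the probability of the intersection is at most the product of the probabilities.

## A Proofs for Section 4

### A.1 Proof of Proposition 4.1

The set of admissible $w$ is convex and weak-$*$ compact. By the minimax theorem, the right side equals $\max_yN\int l_y\,dP_0$, where $y$ ranges over the simplex and $l_y=\min_iy_i/k(\cdot,\xi_i)$. The function $l_y$ is the largest loss with $K_\sigma l(\xi_i)\le y_i$ for all $i$. Normalizing $\sum_iK_\sigma l(\xi_i)=1$ in (2) gives the claim. ∎

### A.2 Proof of Proposition 4.2

*Upper bound.* We interpolate along the Hamilton–Jacobi flow, as in Bobkov, Gentil and Ledoux (2001) and Ambrosio et al. (2019, Proposition 2.3).

For $l\not\equiv0$, write $K_tl=\psi_t^2=e^{f_t}$. The function $f$ is locally Lipschitz in $(t,x)$ for $t>0$. By (3), $f_{t+\tau}(x)\ge f_t(x+\tau v)-\tau|v|^2$. Letting $\tau\to0$ and optimizing over $v$ gives $\partial_tf\ge|\nabla f|^2/4$ almost everywhere, that is, $\partial_t\psi_t^2\ge|\nabla\psi_t|^2$.

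Hence $Z(t)=\int\psi_t^2(1-tW/s)$ satisfies

$$Z'\ge(1-\eta)\|\nabla\psi_t\|^2-\frac1s\int W\psi_t^2\ge-\frac{\lambda((1-\eta)s,W)_+}{(1-\eta)s}\,Z.$$

Integrate over $(0,s)$ and use $\liminf_{t\to0}Z(t)\ge\int l$.

*Lower bound.* Put $s'=s/(1-\sqrt\eta)$. Let $\psi>0$ be the normalized eigenfunction for $\lambda'$, extended periodically to $\mathbb R^d$, and put $f=2\ln\psi$.

Since $|\lambda'|\le\eta$, we have $|\Delta\psi|\le2\psi$ in the variable $x\sqrt{\eta/s}$. Apply Harnack's inequality and the interior estimates for Poisson's equation with bounded right side (Gilbarg and Trudinger, 2001, Theorems 8.20 and 3.9). In that variable, $\nabla f$ is then bounded and log-Lipschitz, with constants depending only on $d$. Consequently

$$f(u+z)\ge f(u)+\nabla f(u)\cdot z-Cy\ln(e+1/y),\qquad y=\eta|z|^2/s.$$

Splitting at $y=e^{-2c/\sqrt\eta}$ shows that $Cy\ln(e+1/y)\le y/\sqrt\eta+\zeta$ with $\zeta=e^{-c/\sqrt\eta}$, for small $c$ and $\eta_0$. Completing the square,

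$$f(u+z)+|z|^2/s\ge f(u)-s'|\nabla f(u)|^2/4-\zeta=:\ln l(u).$$

This defines a loss with $K_sl\le\psi^2$, so $\int(1-W)K_sl\le1-\int W\psi^2$. On the other hand,

$$\int l\ge e^{-\zeta}\big(1-s'\|\nabla\psi\|^2\big)=e^{-\zeta}\Big(1-\int W\psi^2+\lambda'\Big).$$

Thus $D_s\ge\ln(1+\lambda'/(1+\eta))-\zeta\ge(1-2\eta)\lambda'-\zeta$. ∎

## B Proof of Proposition 5.1

### B.1 Properties of $\Phi_d$

For $0\le\rho\le1$, we have $\frac12(1-\rho)^2\le\rho\ln\rho-\rho+1\le(1-\rho)^2$. By Cauchy–Schwarz, the constraint $\beta\operatorname{Ent}(\rho)\le1$ therefore implies

$$\int_S\rho\ge|S|-\sqrt{2|S|/\beta}\tag{5}$$

for every set $S$ of finite volume.

Tile $\mathbb R^d$ by cubes $Q$ of volume $8/\beta$. Each has $\rho$-mass at least $|Q|/2$, so

$$\int K_2l\le C\sum_Q\sup_Ql\le C_\beta\int\rho K_1l,\tag{6}$$

with $C_\beta$ locally bounded in $\beta$. In particular $\Phi_d$ is finite. Taking $\rho=1$ and indicators of large balls gives $\Phi_d\ge0$. Monotonicity is immediate.

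For $0<\theta<1$, replace $\rho$ by $\theta\rho+1-\theta$. Convexity of $\operatorname{Ent}$ and (6) give

$$e^{-\Phi_d(\beta/\theta)}\le\big(\theta+(1-\theta)C_\beta\big)e^{-\Phi_d(\beta)},$$

which proves continuity.

### B.2 Convergence

*Upper bound.* Fix a small $\delta>0$ and $\beta'<(1-\delta)^{d/2}\beta$. Rescale so that $(1-\delta)\sigma$ becomes $1$ and $P_0$ becomes Lebesgue measure. Each sample now has mass $1/\nu$, where $\nu\sim(1-\delta)^{d/2}\beta\ln N$.

Let $\rho$ be the histogram of the sample on dyadic cells of side $\epsilon\in[\delta/2,\delta]$. Within a cell, $l(u)\le e^{d\delta}K_\delta l(x)$. By (3),

$$\Lambda_N\le D_1(1\|\rho)+d\delta.$$

Choose $J$ with $C_{\beta'}e^{-J^2/2}\le\delta$, and then a large power of two $m$. For a cube $A$ made of $m^d$ cells, regarded as a subset of $\mathbb R^d$, let $\rho_A$ equal $\rho$ on $A$ and $1$ elsewhere.

W.h.p. all cell counts are at most $(\ln N)^2$. There are $N^{o(1)}$ such count vectors in $A$. Each has $1+o(1)$ times its Poisson probability, which is at most $e^{-\nu\operatorname{Ent}(\rho_A)}$. A union bound over the $O(N)$ positions of $A$ shows that w.h.p. $\beta'\operatorname{Ent}(\rho_A)\le1$ for all $A$.

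Given a loss $l$, let $l_A$ be its restriction to the points of $A$ at distance at least $J$ from $\partial A$. Outside $A$ we have $K_1l_A\le e^{-J^2/2}K_2l_A$. By (6),

$$\int\rho_AK_1l_A\le\int_A\rho K_1l+\delta\int\rho_AK_1l_A.$$

Hence $\int_A\rho K_1l\ge(1-\delta)e^{-\Phi_d(\beta')}\int l_A$.

If $m$ is large enough, averaging over the $m^d$ shifted tilings yields one with $\sum_A\int l_A\ge(1-\delta)\int l$. Therefore, w.h.p.,

$$\Lambda_N\le\Phi_d(\beta')-2\ln(1-\delta)+d\delta.$$

Let $\delta\to0$ and $\beta'\to\beta$.

*Lower bound.* Rescale so that $\sigma$ becomes $1$. The sample becomes a measure $\mu$ with atoms of mass $1/\nu$, where $\nu\sim\beta\ln N$. Fix $(l,\rho)$ in (4) with $\beta\operatorname{Ent}(\rho)<1$, which suffices by continuity.

W.h.p. every unit cube has $\mu$-mass at most $C$. So we can fix a cube $A\supset\operatorname{supp}l$ such that $\int_{A^c}K_1l\,d\mu\le\delta$, wherever the pair $(A,l)$ is placed on the torus. Divide $A$ into fixed cells $Q$ so small that

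$$\sum_Q\rho(Q)\sup_QK_1l\le\int\rho K_1l+\delta.$$

By Stirling's formula and Jensen's inequality, the event that $\mu(Q)\le\rho(Q)$ for all $Q$ has probability at least $e^{-\nu\operatorname{Ent}(\rho)-o(\ln N)}\ge N^{c-1}$. There are $N^{1-o(1)}$ disjoint placements of $A$. By negative association, w.h.p. the event occurs at one of them. There $\int K_1l\,d\mu\le\int\rho K_1l+2\delta$, as required.

### B.3 Positivity

By truncation, integrable losses may also be used in (4). Take

$$l=e^{-|x|^2/\alpha},\qquad g=K_1l=e^{-|x|^2/(\alpha+1)},\qquad\rho=1-\theta g,\qquad\theta=c\alpha^{-d/4}.$$

For small $c$ and $\alpha\ge1$, we have $\operatorname{Ent}(\rho)\le\theta^2\|g\|^2\le1/\beta$. The ratio in (4) equals $(1+1/\alpha)^{d/2}(1-2^{-d/2}\theta)$. If $d<4$, this is below one for large $\alpha$, which proves (a).

Next take $\rho=1-1_{B_R}$ and $l=1_{B_{yR}}$, where $R^2=\gamma d$ and $2\gamma(1-y)>1$. Then $\operatorname{Ent}(\rho)=|B_R|$, and the ratio is

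$$\frac d{y^d}\int_0^\infty(1+v)^{d-1}e^{-\gamma d(1-y+v)^2}dv\le\frac{y^{-d}e^{-\gamma d(1-y)^2}}{2\gamma(1-y)-1}.$$

Letting $\gamma\to\infty$ gives $\Phi_d(0+)=\infty$.

At the minimizer $y$ defining $\gamma_*$, we have $2\gamma_*(1-y)=1/y>1$. So for fixed $\gamma>\gamma_*$ the ratio tends to zero as $d\to\infty$. For large $d$, therefore,

$$\Phi_d\big(1/|B_{\sqrt{\gamma d}}|\big)>0.\tag{7}$$

### B.4 Vanishing for $d\ge4$

*Rearrangement.* Define $R$ by $|B_R|=2/\beta$, and put $\rho_*=(1-(R/|x|)^{d/2})_+$. A centered ball of volume $v$ has $\rho_*$-mass $(\sqrt v-\sqrt{2/\beta})_+^2$. By (5), this is at most the $\rho$-mass of any set of volume $v$. Moreover,

$$\{K_1l>\tau\}=\bigcup_{z\ge0}\big(\{l>\tau e^{z^2}\}+\overline{B_z}\big).$$

By Brunn–Minkowski, replacing $l$ with its symmetric decreasing rearrangement does not increase the volume of this set. By the layer-cake formula, $\Phi_d(\beta)=0$ will follow if $\int\rho_*K_1l\ge\int l$ for all radial $l$.

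*A Hardy-type inequality.* Let $0<\alpha\le d-3$ and $r\ge\sqrt\alpha$. On $|x|>r$, substitute $u=(1-z)x$ with $z=\alpha/|x|^2$. Then $K_1l(x)\ge l(u)e^{-\alpha z}$. The Jacobian is

$$(1-z)^{d-1}(1+z)\le(1-z)^{d-2}\le(1-z)e^{-\alpha z}.$$

Hence

$$\int_{|x|>r}\Big(1-\frac\alpha{|x|^2}\Big)K_1l\ge\int_{|u|>r-\alpha/r}l.\tag{8}$$

If $d\ge4$, then $\rho_*\ge(1-R^2/|x|^2)_+$. When $R^2\le d-3$, apply (8) with $\alpha=R^2$ and $r=R$. This proves (b).

*Large $d$.* Let $R^2=\gamma d$ with $\gamma<\gamma_*$, and put $R_1=4^{1/d}R$ and $R_2=16^{1/d}R$. For large $d$, we have $R_2^2\le(1-c)\gamma_*d$. Since $\gamma_*<3$, also $\alpha:=R_2^2/4\le d-3$.

On $|x|>R_2$ we have $\rho_*\ge1-\alpha/|x|^2$, so (8) gives

$$\int_{|x|>R_2}\rho_*K_1l\ge\int_{|u|>3R_2/4}l.$$

The shell $S=\{R_1\le|x|\le R_2\}$ has $\rho_*$-mass at least $\frac38|B_{R_2}|$. Since $l$ is radial, $l(u)\le e^{(R_2-|u|)^2}\inf_SK_1l$ for $|u|\le3R_2/4\le R_1$. By the definition of $\gamma_*$,

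$$\int_{|u|\le3R_2/4}e^{(R_2-|u|)^2}du\le|B_{R_2}|\int_0^{3/4}d\,y^{cd-1}dy=o(|B_{R_2}|).$$

Thus $\int_S\rho_*K_1l\ge\int_{|u|\le3R_2/4}l$ for large $d$, and $\beta_d^*\le2/|B_{\sqrt{\gamma d}}|$. Together with (7) and $|B_{\sqrt{\gamma d}}|^{2/d}\to2\pi e\gamma$, this proves (c). ∎

## C Proof of Proposition 5.2

### C.1 Scales

Rescale the torus to side $L=N^{1/d}$. Put

$$s=\sigma L^2,\qquad\mu=\sum_i\delta_{\xi_i},\qquad q=\ln N,\qquad\beta=\beta_N=s^{d/2}/q.$$

Then $\Lambda_N=D_s(1\|\mu)$. Let $\bar\beta=\min(\beta,q^{20})$ and $M=\min(\beta,q)^{1/100}$.

*Cells* are dyadic cubes of side $\epsilon$, chosen so that $n:=\epsilon^d\asymp q\bar\beta^{1/2}$. Thus $n\gg q$ and $\epsilon^2/s\le C\beta^{-1/d}$. Put $W=1-E_\epsilon\mu$.

In cases (a), (b) and (c), respectively, set

$$\lambda_0=q/s,\qquad\lambda_0=q^2/s^3,\qquad\lambda_0=1/s.$$

In (a) and (b), let $r=\min(L,\sqrt{s/\lambda_0})$ and choose a dyadic length $a\asymp r/M$. Then $a\gg\epsilon$. In (a), let $a'$ be the larger of $\epsilon$ and a dyadic length of order $rq^{-10}$.

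Call a random function $V$ *negligible* if w.h.p., for all $\psi\in H^1$,

$$\Big|\int V\psi^2\Big|\le o(\lambda_0)\|\psi\|^2+o(s)\|\nabla\psi\|^2.$$

A term $o(\sqrt{s\lambda_0})\|\psi\|\|\nabla\psi\|$ can be absorbed on the right. Suppose that $\lambda(\theta s,W)$ has an expansion up to $o_P(\lambda_0)$ for each fixed $\theta>0$, with leading term of order $\lambda_0$ times a power of $\theta$. Adding a negligible function to $W$ preserves that expansion, by monotonicity in $\theta$.

### C.2 Technical lemmas

**Lemma C.1.** *Let $g\ge0$ be constant on dyadic cubes of side $b$. Suppose its values sum to at most $S$ in each dyadic block of $m$ such cubes. Then*

$$\|\sqrt g\,\psi\|\le\sqrt S\big(m^{-1/2}\|\psi\|+Cb\,\omega_m\|\nabla\psi\|\big).$$

*Here $\omega_1=0$. For $m>1$, $\omega_m=m^{1/4}$ if $d=2$ and $\omega_m=1$ if $d\ge3$.*

*Proof.* The case $m=1$ is immediate. Otherwise let $Q$ be a cube in a block $A$, and split $\psi$ into its mean on $A$ and a remainder. Apply Hölder and Sobolev–Poincaré to the remainder, with exponent $4$ if $d=2$ and $2d/(d-2)$ otherwise. This gives

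$$\|\psi\|_{L^2(Q)}\le m^{-1/2}\|\psi\|_{L^2(A)}+Cb\,\omega_m\|\nabla\psi\|_{L^2(A)}.$$

Square, weight by $g$, sum, and use Minkowski's inequality. ∎

Let $N_Q$ be the count of a cell $Q$. Let $c_Q$ be the quadratic transport cost, within $Q$, between $\mu$ and $E_\epsilon\mu$. Define $T=c_Q/n$ on $Q$, and $U_t=e^{d\epsilon^2/t}\,T/t$.

**Lemma C.2.** *If $0<t<s$ and $1-W-U_t>0$, then*

$$D_{s+t}(1\|1-W+U_t)\le\Lambda_N\le D_{s-t}(1\|1-W-U_t).$$

*Proof.* Put $\bar l=\sup_Ql$. For $u,x\in Q$,

$$l(u)\le K_tl(x)+\bar l\,|u-x|^2/t,\qquad\bar l\le e^{d\epsilon^2/t}K_tl(x).$$

Let $(\nu_1,\nu_2)$ be $(\mu,E_\epsilon\mu)$ in either order. Integrating against the optimal coupling gives

$$\int_Ql\,d\nu_1\le(1+z_Q)\int_QK_tl\,d\nu_2,\qquad z_Q=\frac{e^{d\epsilon^2/t}c_Q}{tN_Q}=\frac{U_t}{1-W}.$$

Since $1/(1+z)\ge1-z$, both $D_t(1-W-U_t\|\mu)$ and $D_t(\mu\|1-W+U_t)$ are nonpositive. Apply (3). ∎

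We next record two probabilistic bounds. Let $b\ge\epsilon$, and let $g$ be constant on dyadic cubes of side $b$, with $\|g\|=1$. Bernstein's inequality gives

$$\mathbb P\Big(\int gW>y\Big)\le\exp\Big(-\frac{y^2}{2+2yb^{-d/2}}\Big).\tag{9}$$

The unit sphere in dimension $m$ has a $\frac12$-net of size $5^m$. So w.h.p., for all dyadic $b\ge\epsilon$ and all dyadic blocks $A$ of at most $q$ cubes of side $b$,

$$\|E_bW\|_{L^2(A)}\le C\sqrt q,\qquad\|E_bW\|_\infty\le C\sqrt q\,b^{-d/2}.\tag{10}$$

**Lemma C.3.** *In cases (a) and (b), $T/s$ is negligible. In case (c), w.h.p., for all $\psi$,*

$$\int T\psi^2\le(c_d+o(1))\|\psi\|^2+o(s^2)\|\nabla\psi\|^2.$$

*Proof.* Condition on the counts, which are all $(1+o(1))n$ by (10). By (M1) and (M2), $\mathbb E\,c_Q\le nw$, where $w=C\ln n$ for $d=2$ and $w=c_d+o(1)$ for $d\ge3$.

For a block $A$ of $m$ cells, $(\sum_{Q\subset A}c_Q)^{1/2}$ is a 1-Lipschitz function of the sample positions. Their conditional law is an $\epsilon$-Lipschitz image of a standard Gaussian. By Gaussian concentration, w.h.p. for every block,

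$$\Big(\sum_{Q\subset A}c_Q/n\Big)^{1/2}\le\sqrt{mw}+C\epsilon\sqrt{q/n}.$$

For $d\ge3$, Lemma C.1 with $m\asymp\epsilon^2$ gives

$$\|\sqrt T\psi\|\le(\sqrt{c_d}+o(1))\|\psi\|+C\epsilon^2\|\nabla\psi\|.$$

For $d=2$, with $m\asymp M$, it gives

$$\|\sqrt T\psi\|\le C\sqrt{q/M}\,\|\psi\|+C\sqrt q\,\epsilon M^{1/4}\|\nabla\psi\|.$$

Both gradient coefficients are $o(s)$. Square these bounds, and note that $1/s=o(\lambda_0)$ in case (b). ∎

**Lemma C.4.** *The following are negligible: $(E_{a'}-E_a)W$ in case (a), $W-E_aW$ in case (b), and $W$ in case (c).*

*Proof.* Let $\epsilon\le b<L$, and let $g$ be the maximum of $|E_bW|^2$ on each cube of side $2b$. The $L^1$ Poincaré inequality for $\psi^2$ on these cubes gives

$$\Big|\int(E_b-E_{2b})W\,\psi^2\Big|\le Cb\,\|\sqrt g\,\psi\|\,\|\nabla\psi\|.$$

Use (10) and Lemma C.1 with blocks of $m\le2^{-d}q$ cubes. The right side is then at most

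$$C\sqrt q\,b^{1-d/2}\big(m^{-1/2}\|\psi\|+b\,\omega_m\|\nabla\psi\|\big)\|\nabla\psi\|.\tag{11}$$

*Case (a).* Take $m\asymp\min(q,r/b)$, so that blocks have side at most $r$. Summing (11) over the $O(\ln q)$ scales $a'\le b<a$ gives

$$C\big(\ln q+\sqrt{q/M}\big)\|\psi\|\|\nabla\psi\|+CsM^{-3/4}\|\nabla\psi\|^2.$$

*Case (b).* Take $m\asymp q$. Summing over $\epsilon\le b<a$ gives

$$C\epsilon^{-1/2}\|\psi\|\|\nabla\psi\|+C\sqrt{qa}\,\|\nabla\psi\|^2,\tag{12}$$

and $\sqrt{qa}\asymp s/\sqrt M$.

*Case (c).* For any dyadic $a\ge\epsilon$, sum (11) over $b\ge a$ with $m=1$. Since $E_LW=0$, this shows that $E_aW$ is negligible whenever $\sqrt q\,a^{1-d/2}\to0$.

If $d=3$, choose $a\le q^5$ with $\max(q,\epsilon)\ll a\ll s^2/q$. Then (12) handles $W-E_aW$.

If $d\ge4$, choose $a\asymp\epsilon q^{1/d}$ with $(a/\epsilon)^d\le q$. Since $a\gg q^{2/d}$, we have $\sqrt q\,a^{1-d/2}\to0$. On a cube $A$ of side $a$, write $\psi=\psi_A+\varphi$, where $\psi_A$ is the mean. With norms taken on $A$,

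$$\|E_\epsilon\varphi^2\|\le\epsilon^{2-d/2}\|E_\epsilon\varphi^2\|_{d/(d-2)}\le C\epsilon^{2-d/2}\|\nabla\psi\|^2.$$

The first step uses $d/(d-2)\le2$, and the second is Sobolev–Poincaré. Together with (10) and Poincaré's inequality, this gives

$$\Big|\int_A(W-E_aW)\psi^2\Big|\le C\sqrt q\,\big(a^{1-d/2}\|\psi\|\|\nabla\psi\|+\epsilon^{2-d/2}\|\nabla\psi\|^2\big).$$

Sum over $A$, noting that $\sqrt q\,\epsilon^{2-d/2}\le\epsilon^2=o(s)$. ∎

### C.3 The large scales

Optimizing over dilations gives

$$\Theta(s,H):=\sup_{\phi\in C_c^\infty(\mathbb R^d),\,\|\phi\|=1}\sqrt{2H}\|\phi\|_4^2-s\|\nabla\phi\|^2=\begin{cases}\kappa_2H/(2s),&d=2,\\[2pt]27\kappa_3^2H^2/(64s^3),&d=3.\end{cases}$$

**Lemma C.5.** *In cases (a) and (b), put $H=d\ln(L/r)$. For fixed $\theta>0$,*

$$\lambda(\theta s,E_aW)=\Theta(\theta s,H)+o_P(\lambda_0).$$

*Proof.* First suppose $L\le100Mr$. Then $d=2$ and $H=o(q)$. Also $\mathbb E\|E_aW\|^2\le(L/a)^2=o(q)$. The inequality $\|\psi^2-E_L\psi^2\|\le C\|\psi\|\|\nabla\psi\|$ shows that $E_aW$ is negligible, which suffices. From now on $L>100Mr$, so that $\lambda_0=sr^{-2}=\sqrt q\,r^{-d/2}$.

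*Upper bound.* Cover the torus by at most $e^H$ overlapping cubes $A$ of side comparable to $Mr$, each a union of cubes of side $a$. Choose $\chi_A$ supported in $A$ with $\sum\chi_A^2=1$ and $\sum|\nabla\chi_A|^2\le C/(Mr)^2$.

Each $A$ contains $O(M^{2d})$ cubes of side $a$, so the corresponding unit sphere has a $1/M$-net of size $e^{o(q)}$. By (9), w.h.p. $\|E_aW\|_{L^2(A)}^2\le2H+o(q)$ for all $A$. Apply Cauchy–Schwarz to each $\int E_aW\,(\chi_A\psi)^2$, and use the localization identity

$$\sum_A\|\nabla(\chi_A\psi)\|^2=\|\nabla\psi\|^2+\int\psi^2\sum_A|\nabla\chi_A|^2.$$

This gives $\lambda(\theta s,E_aW)\le\Theta(\theta s,H+o(q))+C\lambda_0/M^2$.

*Lower bound.* Pass to a subsequence on which $H/q\to h_0$. If $h_0=0$, a constant test function suffices.

Otherwise fix $\phi\in C_c^\infty$ with $\|\phi\|=1$. Take at least $ce^H$ grid translates $\psi_j$ of $r^{-d/2}\phi(\cdot/r)$ such that the functions $g_j=E_a\psi_j^2$ have disjoint supports. Then $\|g_j\|\sim r^{-d/2}\|\phi\|_4^2$.

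The variable $X_j=\int g_jW/\|g_j\|$ has variance $1-o(1)$. It is a sum of independent centered terms of size $o(q^{-1/2})$. Hence $\ln\mathbb E\,e^{y\sqrt qX_j}\sim y^2q/2$ for fixed $y$. The Gärtner–Ellis theorem gives $\mathbb P(X_j>y\sqrt q)=N^{-y^2/2+o(1)}$ for $y>0$.

By negative association, $\max_jX_j\ge\sqrt{2H}-o_P(\sqrt q)$. Testing with the best $\psi_j$ gives

$$\lambda(\theta s,E_aW)\ge\lambda_0\big(\sqrt{2h_0}\|\phi\|_4^2-\theta\|\nabla\phi\|^2-o_P(1)\big).$$

Optimize over $\phi$. ∎

### C.4 The small scales in the plane

**Lemma C.6.** *In case (a), for fixed $\theta>0$,*

$$\theta s\,\lambda(\theta s,W)=\frac{\ln r}{2\pi}+\kappa_2\ln\frac Lr+o_P(q).$$

*Proof.* If $a'=\epsilon$, then $\ln r=O(\ln q)$, and Lemmas C.4 and C.5 suffice. So assume $a'\asymp rq^{-10}$.

Let $G$ be the Green function of the torus. Put $V=W-E_{a'}W$ and $h=G*V$, so that $-\Delta h=V$. We remove $V$ by the exponential substitution of Hairer and Labbé (2015).

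*Step 1: pointwise bounds.* We have $h(x)=-\sum_ig_x(\xi_i)$ and $\nabla h(x)=-\sum_ij_x(\xi_i)$, with the mean-zero kernels

$$g_x=(E_\epsilon-E_{a'})G(x-\cdot),\qquad j_x=(E_\epsilon-E_{a'})\nabla G(x-\cdot).$$

On the fundamental square, $G(z)+\frac1{2\pi}\ln(|z|/L)$ is a smooth function of $z/L$. Write $v=|x-y|$. For $v\ge3a'$, it follows that $|g_x(y)|\le Ca'/v$ and $|j_x(y)|\le Ca'/v^2$. For $v\le3a'$,

$$|g_x(y)|\le C\ln\frac{6a'}{v+\epsilon},\qquad|j_x(y)|=\frac1{2\pi(v+\epsilon)}+O\Big(\frac\epsilon{(v+\epsilon)^2}+\frac1{a'}\Big).$$

Integrating gives $\|g_x\|^2\le Ca'^2q$ and

$$\mathbb E|\nabla h(x)|^2=\|j_x\|^2=\frac{\ln(a'/\epsilon)}{2\pi}+O(1)=\frac{\ln r}{2\pi}+O(\ln q).\tag{13}$$

Apply Bernstein's inequality on a grid of mesh $N^{-2}$. Extend the bounds off the grid by the Hölder continuity of $\nabla h$, which follows from $\|V\|_\infty\le1$. W.h.p.,

$$\|h\|_\infty\le Ca'q^{3/2},\qquad\|\nabla h\|_\infty\le Cq.\tag{14}$$

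*Step 2: local averages.* Let $A$ be a dyadic square of side $a''\asymp rq^{-5}$, and put $F=\|\nabla h\|_{L^2(A)}$. By Poincaré's inequality, the operator $\nabla G*(E_\epsilon-E_{a'})$ has norm at most $Ca'$ on $L^2$.

So $F$ is the norm of a sum of independent centered vectors $Y_i\in L^2(A)$. They satisfy $\|Y_i\|\le Ca'$ and $\sum_i\mathbb E\langle Y_i,\zeta\rangle^2\le Ca'^2\|\zeta\|^2$ for all $\zeta$. Under these conditions Talagrand's (1996) inequality gives, for $y\ge1$,

$$\mathbb P\Big(|F-\mathbb EF|>C\sqrt{ya'\,\mathbb EF}+Ca'y\Big)\le Ce^{-y}.$$

By (13), $\mathbb EF\le Ca''\sqrt q$. Taking $y=2q$ shows that w.h.p. $|F-\mathbb EF|=o(a'')$ for all $A$. Integrating the tail gives $\operatorname{Var}F=o(a''^2)$. Thus, w.h.p. and uniformly on the torus,

$$E_{a''}|\nabla h|^2=\frac{\ln r}{2\pi}+o(q).$$

By (14) and the $L^1$ Poincaré inequality,

$$\Big|\int\big(|\nabla h|^2-E_{a''}|\nabla h|^2\big)\psi^2\Big|\le Cq^2a''\|\psi\|\|\nabla\psi\|,$$

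and $q^2a''=o(s)$. Therefore $(|\nabla h|^2-\frac1{2\pi}\ln r)/s$ is negligible.

*Step 3: substitution.* Put $s'=\theta s$ and $\widetilde W=V-|\nabla h|^2/s'+E_aW$. For $\psi=e^{h/s'}\varphi$, integration by parts gives

$$\int\widetilde W\psi^2-s'\|\nabla\psi\|^2=\int e^{2h/s'}\big(\varphi^2E_aW-s'|\nabla\varphi|^2\big).$$

By (10) and (14), $\|h\|_\infty/s\to0$ and $\|E_aW\|_\infty\|h\|_\infty/s=o(\lambda_0)$. Lemma C.5 now yields

$$\lambda(s',\widetilde W)=\frac{\kappa_2\ln(L/r)}{s'}+o_P(\lambda_0).$$

By Step 2 and Lemma C.4, $W-\widetilde W-\ln r/(2\pi s')$ is negligible. For fixed $\delta>0$, up to errors $o_P(\lambda_0)$, we therefore have

$$\lambda((1+\delta)s',W)\le\lambda(s',\widetilde W)+\frac{\ln r}{2\pi s'}\le\lambda((1-\delta)s',W).$$

Since $\theta$ and $\delta$ are arbitrary, the lemma follows. ∎

### C.5 Conclusion

For $t\asymp s$, (10) and $c_Q\le d\epsilon^2N_Q$ give, w.h.p.,

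$$\|W\|_\infty+\|U_t\|_\infty\le\eta:=C(\bar\beta^{-1/4}+\beta^{-1/d})\to0.$$

*Cases (a) and (b).* Take $t=\delta s$, so that $U_t$ is negligible by Lemma C.3. Since $\beta\le N$,

$$e^{-c/\sqrt\eta}\le e^{-c'\bar\beta^{1/8}}=o(\beta^{-2})=o(\lambda_0).$$

Lemmas C.4–C.6 evaluate $\lambda(\theta s,W)$, which is positive and of order $\lambda_0$. Lemma C.2 and Proposition 4.2 then give

$$\lambda((1+2\delta)s,W)-o_P(\lambda_0)\le\Lambda_N\le\lambda((1-2\delta)s,W)+o_P(\lambda_0).$$

Let $\delta\to0$. In (b), $H\sim q$, so $\Lambda_N=\Theta(s,q)+o_P(\lambda_0)$, which is the claim. In (a), substitute into Lemma C.6 the relations

$$s=N\sigma,\qquad\ln\frac Lr=\ln_+\frac1{\sigma\sqrt N}+O(\ln q),\qquad\ln r=\frac q2-\ln\frac Lr.$$

*Case (c), upper bound.* Take $t=(1-\delta)s$. By Proposition 4.2 and Lemmas C.2–C.4, w.h.p.

$$\Lambda_N\le\frac{\lambda((1-\eta)\delta s,\,W+U_t)_+}{1-\eta}\le\frac{c_d+o(1)}{(1-\delta)s}.$$

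Let $\delta\to0$.

*Case (c), lower bound.* Take optimal weights in Proposition 4.1, and put $\pi=\sum_iw_i(u)\,du\otimes\delta_{\xi_i}$. Its first marginal is Lebesgue measure. Its second marginal $\mu'$ has mass $N$ and satisfies $\mu'\le e^{\Lambda_N}\mu$. Using $e^z\ge1+z$,

$$\int|u-x|^2d\pi\le sN(e^{\Lambda_N}-1),\qquad\|\mu'-\mu\|_{TV}\le2N(e^{\Lambda_N}-1).$$

Tile the torus by cubes $Q$ whose side tends to a fixed $R$. Cutting transport paths at the cube boundaries gives $\sum_QWb_Q^2(dx,\mu')\le\int|u-x|^2d\pi$. Adding or removing mass changes $Wb_Q^2$ by at most $CR^2$ per unit, since the difference can be routed to the boundary. Hence

$$(s+CR^2)(e^{\Lambda_N}-1)\ge\frac1N\sum_QWb_Q^2(dx,\mu).$$

The samples in any two cubes converge to independent Poisson processes, and $Wb_Q^2(dx,\mu)\le CR^2(|Q|+\mu(Q))$. By Chebyshev's inequality, the right side converges in probability to $R^{-d}\,\mathbb E\,Wb^2_{(0,R)^d}(dx,\Pi)$. Since $s\to\infty$, letting $R\to\infty$ in (M3) gives $s\Lambda_N\ge c_d-o_P(1)$. ∎
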